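\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\alg}{\texttt{B-SlateMono}}

\title{Contextual Slate Bandits with Unknown Slot Interactions\\ and Limited Adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
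\maketitle

\begin{abstract}
We study contextual slate bandits in which the learner does not know how the slots combine to produce the reward. Each of $N$ slots offers up to $K$ items with $d$-dimensional features, and each item has an unknown linear score. The mean reward of a slate is an unknown increasing function of its $N$ scores, subject only to regularity conditions that all bounded Generalized Linear Models (GLMs) satisfy. For item sets drawn independently across slots from arbitrary unknown distributions, we give a polynomial-time algorithm, \alg, that uses $\O(\log\log T)$ batches and has regret $\tilde{\O}(N\sqrt{\Lambda dT})$, plus an additive polynomial term that does not grow with $T$. Here $\Lambda$ is a self-concordance constant. For bounded $\Lambda$, this is the minimax rate of the known linear model. The leading term involves neither the non-linearity parameter $\kappa$ nor the strength of the interactions, and no diversity assumption is needed. We also show that independence cannot simply be dropped. With two dependent slots, $\sqrt{T}$ regret remains statistically achievable, but under the noisy XOR assumption no polynomial-time algorithm has regret $T^{1-\Omega(1)}$ with polynomial dependence on the other parameters.
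\end{abstract}

\section{Introduction}

In a slate bandit, a learner fills $N$ slots with one item each and sees a single reward for the result. The slots may be the components of a web page \cite{hill} or the exemplars in a language model prompt \cite{gs}. There are $K^N$ slates, so an algorithm is useful only if both its regret and its running time are polynomial in $N$.

Existing guarantees for the contextual problem achieve this through a GLM: the item scores are added, and a known link is applied to the sum. Goyal and Sinha \cite{gs} obtain regret $\tilde{\O}(Nd\sqrt{T})$ for the logistic link. Goyal, Midigeshi and Sinha \cite{gms} study limited adaptivity, and give the bound $\tilde{\O}(Nd^{3/2}\sqrt{T})$ with $\O(\log\log T)$ batches when the item sets are drawn independently across slots. Both works impose a diversity assumption on the items that the algorithm itself selects.

The applications give little reason to expect scores to add. A good headline may matter only when the image attracts attention, and one good exemplar may make another redundant. For this reason, Dimakopoulou, Vlassis and Jebara \cite{dvj} proposed assuming only that a better item in any slot makes a better slate. The reward is then an unknown function of $N$ variables, and estimating it uniformly can take a number of samples exponential in $N$.

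We ask how much regret, computation and adaptivity it costs to replace the GLM by such a function. In the batched setting of \cite{gms}, the optimal leading term survives, in polynomial time and with $\O(\log\log T)$ batches. With dependent item sets, the problem becomes computationally hard.

\subsection{Our Contributions}

First, in Section \ref{sec:alg}, we present \alg\ (Algorithm \ref{alg:main}). For an unknown regular aggregator (Assumption \ref{ass:reg}), Theorem \ref{thm:main} bounds its regret by $\tilde{\O}(N\sqrt{\Lambda dT})+\mathrm{poly}(N,d,K,\kappa,\Lambda)$. The item distribution of each slot is arbitrary, with no density, margin or eigenvalue condition. Even for a known GLM, this lowers the dimension dependence of the leading term in \cite{gms} from $d^{3/2}$ to $d^{1/2}$ and dispenses with the diversity assumption. Lemma \ref{lem:lower} shows that the dependence on $N$, $d$ and $T$ is optimal up to logarithms.

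The algorithm never estimates the aggregator. Each slot runs its own copy, which sees only that slot's items and the common reward. The running time is therefore linear in $N$.

Next, in Section \ref{sec:dep}, we consider item sets that are dependent across slots. This case is contained in the adversarial setting of \cite{gms}. An exponential-time algorithm still has $\sqrt{T}$ regret (Lemma \ref{lem:exp4}). Under the noisy XOR assumption, however, Theorem \ref{thm:hard} rules out efficient learning. It applies to fully adaptive algorithms, with $N=K=2$ and a known aggregator.

\subsection{Related Work}

\textbf{Slate Bandits}: The closest works are \cite{gms,gs,dvj}. Like ours, the algorithm of \cite{dvj} gives the whole reward to every slot, but it is a heuristic for fixed items. Rhuggenaath et al.\ \cite{rhug} allow non-separable rewards when the item-level outcomes are observed.

\textbf{Unknown Links}: For $N=1$, our model is a monotone single-index bandit. Kang et al.\ \cite{kang} obtain $\sqrt{T}$ regret when the arms are i.i.d.\ from a known regular density; see also \cite{dey,liu}. Nonparametric bandits with arm-specific links of one or a few indices are studied in \cite{macai,multi}. These results do not cover a link of $N$ indices over $K^N$ actions.

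\textbf{Limited Adaptivity}: Order $\log\log T$ batches are needed for $\tilde{\O}(\sqrt{T})$ regret even with two arms \cite{gao}. They suffice for linear \cite{ruan,zjz} and generalized linear \cite{sawarni} contextual bandits.

\textbf{Techniques}: We use several known ideas. Our initial predictor is L-Isotron \cite{kkks}. Retraining a predictor on the inputs where it abstains appears in \cite{klmz}. Cancelling a baseline by randomization is from \cite{green,kws}. Our gap-weighted exploration and its inductive analysis follow \cite{monster,falcon,zhu}. Our experimental design is a variant of those in \cite{ruan,zanette,zjz}, and our choice of scale is Lepski's method in the form of \cite{gn}. The hardness proof is inspired by lower bounds for noisy halfspaces \cite{daniely,dk}.

\section{Notations and Problem Setup}

We write $[N]=\{1,\dots,N\}$ and $\|\x\|_{\bm A}=(\x^\top\bm A\x)^{1/2}$, and $\preceq$ is the positive semi-definite order. The notation $\O(\cdot)$ hides absolute constants, and $\tilde{\O}(\cdot)$ also hides powers of $\log T$.

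\subsection{Contextual Slate Bandits}

In round $t\in[T]$, slot $i\in[N]$ offers a set $\X^i_t$ of at most $K$ vectors in the unit ball of $\R^d$. The \emph{score} of an item $\x$ in this slot is $\x^\top\bm\theta^i$, where $\bm\theta^i$ is unknown and $\|\bm\theta^i\|\le1$. Let $\mathcal I^i\subseteq[-1,1]$ be a closed interval containing all scores that can occur in slot $i$. The learner picks $\x^i_t\in\X^i_t$ for each $i$, with score $z^i_t$. It then sees a reward $r_t\in[0,1]$, drawn from a law that depends only on the slate and has mean $F(z^1_t,\dots,z^N_t)$. We call $F$ the \emph{aggregator}. With $z^i_{t,\star}$ the largest score in $\X_t^i$, the regret is
\[
R(T)=\E\sum_{t\in[T]}\big[F(z^1_{t,\star},\dots,z^N_{t,\star})-F(z^1_t,\dots,z^N_t)\big].
\]

\subsection{Regular Aggregators}

\begin{assumption}[Regularity]\label{ass:reg}
$F$ is smooth near $\prod_i\mathcal I^i$ and maps this box into $[0,1]$. There are $\kappa,\Lambda\ge1$ such that, on the box, for all $i,j\in[N]$ and $k\ge1$,
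\[
\kappa^{-1}\le\partial_iF\le\kappa,\qquad|\partial_i\partial_jF|\le\kappa,\qquad|\partial_i^{k+1}F|\le k!\,\Lambda^k\,\partial_iF .
\]
\end{assumption}

The learner knows $\Lambda$, but not $F$ or $\kappa$. The last condition is self-concordance of all orders in each variable separately. It places no restriction on mixed derivatives.

Every GLM in \cite{gms} satisfies the assumption after rescaling, with $\Lambda=\max\{1,10RS/\sqrt N\}$, where $R$ bounds the rewards and $S$ the parameter norm (Lemma \ref{lem:glm}). Mixtures of regular aggregators are regular, which covers unobserved user types that weight the slots differently. Multilinear aggregators with positive partial derivatives have $\Lambda=1$. They have $2^N$ coefficients, and they describe a user who engages with each item independently and then responds to the set of engaged items.

\subsection{Slate Bandits with Limited Adaptivity}\label{sec:batched}

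We use the batched setting of \cite{gms}. The sets $\X^i_t\sim\mathcal D^i$ are independent over $i$ and $t$, and the laws $\mathcal D^i$ are unknown. The horizon is divided in advance into batches $\mathcal T_1,\dots,\mathcal T_M$. A choice may depend only on the current item sets, the data of earlier batches, and fresh randomness.

\subsection{Marginal Links}\label{sec:marg}

A \emph{rule} for a slot is a possibly randomized map from item sets to items. Fix independent rules for all slots except $i$, and let $Z^j$ be the resulting scores. Given that slot $i$ plays an item with score $z$, the mean reward is
\[
g(z)=\E\,F(Z^1,\dots,Z^{i-1},z,Z^{i+1},\dots,Z^N).
\]
We call $g$ the \emph{marginal link}. Averaging Assumption \ref{ass:reg} shows that, on $\mathcal I^i$,
\begin{equation}\label{eq:link}
\kappa^{-1}\le g'\le\kappa,\qquad|g''|\le\kappa,\qquad|g^{(k+1)}|\le k!\,\Lambda^kg'\quad(k\ge1).
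\end{equation}
A $[0,1]$-valued function satisfying \eqref{eq:link} is a \emph{regular link}. Within a batch, each slot therefore faces a single-index problem. Its link is unknown and changes between batches as the other slots learn.

\section{\alg}\label{sec:alg}

We first describe Algorithm \ref{alg:main}. Section \ref{sec:guar} states its guarantee, and Section \ref{sec:rem} comments on it.

\begin{algorithm}[ht]
\caption{\alg\ (run by every slot, with independent randomness)}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Inputs:} $T,d,K,\Lambda$. Start with no certificates, and define the batches by \eqref{eq:sched}.
\FOR{$m\in[M]$}
\FOR{$t\in\mathcal T_m$}
\STATE Receive this slot's item set $\X$.
\IF{$\X$ is not certified}
\STATE Play a uniformly random item.
\ELSE
\STATE Draw $h\in\{0,\dots,H-1\}$ and $l\in[L]$ uniformly. Let $c$ be the cell of height $h$ containing $\X$.
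\STATE Let the challenger $\y$ attain the maximum in \eqref{eq:chal} for $\bW=\bW_{c,l-1}$.
\STATE With probability $\omega_m(\X,\y)$, hold a duel between $\y$ and the leader. Otherwise play the leader.
\ENDIF
\STATE Observe the slate reward $r_t$.
\ENDFOR
\STATE From the duels in the first half of $\mathcal T_m$, compute $\widehat\Delta_{m+1}$ by \eqref{eq:gap}.
\STATE If the first half has at least $4\tau^{65}$ uncertified rounds, build a certificate from the first $4\tau^{65}$ of them.
\STATE From the item sets in the second half, compute the matrices $\bW_{c,l}$ for the next batch by \eqref{eq:design}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Algorithmic Description}

We describe one slot and drop its index. Write $z(\x)=\x^\top\bm\theta$, and let $g_m$ be the slot's marginal link in batch $m$. Ties are broken in a fixed way. Set
\[
\tau=\lfloor T^{1/140}\rfloor,\qquad\eta=\tau^{-24},\qquad H=\lceil\log_2T\rceil,\qquad L=10dH^2,\qquad\beta=10\sqrt H .
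\]
If $\tau=1$, the algorithm plays arbitrarily in a single batch.

\textbf{Batches}: Batch $m$ consists of two halves of $n_m$ rounds each, and the last batch is cut off at $T$. For a large absolute constant $C_0$, the lengths and the exploration budgets are
\begin{equation}\label{eq:sched}
n_1=\tau^{66},\qquad n_{m+1}=\min\big\{\tau n_m,\lfloor\sqrt{Tn_m}\rfloor\big\},\qquad b_{m+1}=C_0H^3\sqrt{\Lambda d/n_m}.
\end{equation}

\textbf{Certificates}: A certificate built after batch $j$ is a set $\cU_j$ of items together with a function $\hat f_j:\cU_j\to[0,1]$. The construction is in Appendix \ref{app:cert}. With high probability it guarantees the pointwise bound
\begin{equation}\label{eq:cert}
|\hat f_j(\x)-g_j(z(\x))|\le\eta\quad\text{for every item }\x\in\cU_j .
\end{equation}
An item set $\X$ is \emph{certified} in batch $m$ if $\X\subseteq\cU_j$ for some $j<m$. Let $\cC_m$ be the collection of such sets. The least such $j$ is the \emph{cohort} of $\X$. The \emph{survivors} and the \emph{level} of $\X$ are
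\[
\mathcal A(\X)=\big\{\x\in\X:\hat f_j(\x)\ge\max\nolimits_{\X}\hat f_j-2\eta\big\},\qquad v(\X)=\big\lfloor\eta^{-1}\max\nolimits_\X\hat f_j\big\rfloor .
\]
In batch $m$, each survivor has an estimated gap $\widehat\Delta_m(\X,\x)\ge0$, which is set to zero on $\cC_m\setminus\cC_{m-1}$. The \emph{leader} $\hat\x_m(\X)$ is a survivor with estimated gap zero. The weight of a survivor is
\[
\omega_m(\X,\x)=\frac{b_m}{b_m+\widehat\Delta_m(\X,\x)} .
\]

\textbf{Cells}: A \emph{cell} of height $h$ is a pair $c=(j,\mathcal B)$, where $j$ is a cohort and $\mathcal B=\{a2^h,\dots,(a+1)2^h-1\}$ is a dyadic block of integers meeting $[0,1/\eta]$. It contains the item sets of cohort $j$ whose level is in $\mathcal B$. Fix an orthonormal basis of the subspace of $\R^{\mathcal B}$ formed by the polynomials of degree at most $H$. Let $\bm\psi_{\mathcal B}(v)$ list the values of this basis at $v$, so that $\|\bm\psi_{\mathcal B}(v)\|\le1$. The features used in batch $m$ are
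\[
\bphi_c(\X,\x)=(\x-\hat\x_m(\X))\otimes\bm\psi_{\mathcal B}(v(\X)).
\]

\textbf{Duels}: For a matrix $\bW\succ0$, the challenger is the maximizer in
\begin{equation}\label{eq:chal}
u_{c,\bW}(\X)=\max_{\x\in\mathcal A(\X)}\ \omega_m(\X,\x)\min\big\{\tau^{-1},\|\bphi_c(\X,\x)\|^2_{\bW^{-1}}\big\}.
\end{equation}
In a duel, the slot draws a fair sign $\sigma_t$. It plays the challenger $\y$ if $\sigma_t=1$ and the leader otherwise. It then stores $\bphi_t=\bphi_c(\X,\y)$ and $Y_t=2\sigma_tr_t$ in cell $c$. The mean of $Y_t$ is $g_m(z(\y))-g_m(z(\hat\x_m))$.

\textbf{Estimated Gaps}: Summing over the duels stored in $c$ during the first half of batch $m$, let
\[
\bV_c=T^{-2}\bI+\sum_t\bphi_t\bphi_t^\top,\qquad\hat{\bm w}_c=\bV_c^{-1}\sum_tY_t\bphi_t .
\]
Take $\X\in\cC_m$ and a survivor $\x$. Each cell containing $\X$ gives an interval with center $\bphi_c(\X,\x)^\top\hat{\bm w}_c$ and radius $\beta\|\bphi_c(\X,\x)\|_{\bV_c^{-1}}$. Starting from $[-1/\tau,1/\tau]$, intersect these intervals in order of increasing height. Let $\hat\delta(\X,\x)$ be the midpoint of the last nonempty intersection, and set
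\begin{equation}\label{eq:gap}
\widehat\Delta_{m+1}(\X,\x)=\max_{\y\in\mathcal A(\X)}\hat\delta(\X,\y)-\hat\delta(\X,\x).
\end{equation}

\textbf{Design Matrices}: Let $\y$ attain \eqref{eq:chal}. Let $\bar\bphi$ be $\bphi_c(\X,\y)$, scaled down if necessary so that $\|\bar\bphi\|^2_{\bW^{-1}}=\min\{\tau^{-1},\|\bphi_c(\X,\y)\|^2_{\bW^{-1}}\}$. Put $\bm Z_{c,\bW}(\X)=\omega_m(\X,\y)\bar\bphi\bar\bphi^\top$. Both $\bm Z_{c,\bW}$ and $u_{c,\bW}$ are zero outside $c$. To prepare batch $m$, take $L$ disjoint groups of $\lfloor n_{m-1}/L\rfloor$ item sets from the second half of batch $m-1$, and set
\begin{equation}\label{eq:design}
\bW_{c,0}=T^{-3}\bI,\qquad\bW_{c,l}=\bW_{c,l-1}+\sum_{\X\text{ in group }l}\bm Z_{c,\bW_{c,l-1}}(\X).
\end{equation}

\subsubsection{How the Cells Remove $\kappa$}

Two survivors have nearly equal scores, so their mean rewards differ by almost exactly $g_m'\cdot(\x-\y)^\top\bm\theta$. Without conditions on $\mathcal D$, neither $g'_m$ nor $\bm\theta$ need be identifiable, and we estimate only their product. The level tells us where on the link the survivors lie, although it was measured under an earlier link $g_j$.

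Lemma \ref{lem:slope} shows that the current slope is nearly a piecewise polynomial function of this old level, with $\O(\Lambda)$ pieces. On each piece, the duels follow a linear model in $\bphi_c$. The pieces are unknown and may be very short, so a uniform partition would put $\kappa$ in the leading term. Intersecting confidence intervals across heights performs almost as well as knowing the pieces.

\subsection{Regret Guarantee for \alg}\label{sec:guar}

The following theorem is proved in Appendix \ref{app:main}.

\begin{theorem}\label{thm:main}
In the setting of Section \ref{sec:batched} and under Assumption \ref{ass:reg}, \alg\ uses $\O(\log\log T)$ batches, runs in total time $N\cdot\mathrm{poly}(T,d,K)$, and satisfies
\[
R(T)\le\O\big(N\sqrt{\Lambda dT}\,\log^3T\,\log\log T\big)+(2NdK\kappa\Lambda)^{C_1},
\]
where $C_1$ is an absolute constant.
\end{theorem}

The rate cannot be improved even when the aggregator is linear and known. The argument is standard, and we give it in Appendix \ref{app:lower}.

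\begin{lemma}\label{lem:lower}
Let $K=2$, $F(\bm z)=\frac12+\frac1{2N}\sum_iz^i$ and $T\ge N^2d^2$. Every algorithm has $R(T)\ge N\sqrt{dT}/16$ on some instance with independent item sets.
\end{lemma}

\subsection{Additional Remarks}\label{sec:rem}

\begin{remark}[Comparison with \cite{gms}]
In the original units of a GLM, our leading term is $\tilde{\O}\big(RN\sqrt{(1+RS/\sqrt N)\,dT}\big)$. The batched bound in \cite{gms} is $\tilde{\O}(RSNd^{3/2}\sqrt T)$ times the square root of the mean slope of the link at the optimal slate. We do not recover that instance-dependent factor. Our additive term also depends on $K$, whereas their bound does not.
\end{remark}

\begin{remark}
We have not optimized the powers of $\tau$, and $C_1$ is very large. The theorem identifies the rate attainable in polynomial time after a polynomial burn-in. We make no claim about performance at practical horizons.
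\end{remark}

\section{Dependent Item Sets}\label{sec:dep}

If the item sets of different slots are dependent, the link faced by one slot can vary with that slot's own item set. We show that this is a computational obstacle and not a statistical one.

\subsection{Hardness Assumption}

A \emph{noisy $\ell$-XOR sample} on $n$ variables is a pair $(J,Y)$, where $J$ is a uniformly random ordered $\ell$-tuple of distinct indices in $[n]$ and $Y\in\{\pm1\}$. In the planted case, $\E[Y\mid J]=\frac12\prod_{j\in J}s_j$ for a uniformly random secret $\bm s\in\{\pm1\}^n$ shared by all samples. In the null case, $Y$ is an independent fair sign.

\begin{assumption}[Noisy XOR]\label{ass:xor}
For every constant $C$ there is an odd $\ell\ge3$ such that no randomized polynomial-time algorithm, given $n^C$ samples, distinguishes the two cases with advantage $1/2$ for all large $n$.
\end{assumption}

This is a weak form of the sparse parity-with-noise conjecture \cite{alek,fpv}. The known polynomial-time algorithms need about $n^{\ell/2}$ samples.

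\subsection{Guarantees and Remarks}

Both results below are proved in Appendix \ref{app:dep}.

\begin{theorem}\label{thm:hard}
Suppose Assumption \ref{ass:xor} holds, and fix $C,\gamma>0$. Consider instances satisfying Assumption \ref{ass:reg} with $N=K=2$, in which the pairs $(\X^1_t,\X^2_t)$ are i.i.d.\ over $t$. No algorithm running in time $\mathrm{poly}(T,d,\kappa,\Lambda)$ has $R(T)\le C(d\kappa\Lambda)^CT^{1-\gamma}$ on all of them. This holds even if the algorithm is fully adaptive and knows $F$.
\end{theorem}

\begin{lemma}\label{lem:exp4}
Under Assumption \ref{ass:reg}, for arbitrary item sets, an algorithm with running time exponential in $d$ has $R(T)\le\kappa^2N\big(\sqrt{2KdT\ln(3T)}+2\kappa\big)$.
\end{lemma}

\begin{remark}
The aggregator in the proof of Theorem \ref{thm:hard} is regular. If the two item sets in that proof are drawn independently with the same marginals, Theorem \ref{thm:main} applies. The hardness is therefore caused by the dependence.
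\end{remark}

\section{Conclusions}

With independent item sets, a slate can be optimized at the minimax rate of the linear model, in polynomial time and $\O(\log\log T)$ batches, without knowing how its slots interact. With dependent item sets, the same reward model is intractable under the noisy XOR assumption. It remains open whether efficient algorithms need the factor $\sqrt\Lambda$, and whether the additive term can be reduced to a practical size.

\appendix

\section{Regret Analysis for \alg}\label{app:main}

\subsection{Notations}

Since $R(T)\le T$, we may assume $T\ge T_0:=(2NdK\kappa\Lambda)^{C_1}$ when bounding the regret. We write $a\lesssim b$ if $a/b$ is at most a fixed polynomial in $N,d,K,\kappa,\Lambda$ and $H$. Only finitely many such polynomials occur. We choose $C_1$ so that each of them is at most $\tau^{1/4}$ for $T\ge T_0$. Thus $a\lesssim\tau^p$ implies $a\le\tau^{p+1/4}$. Note that $\tau^{70}\le\sqrt T\lesssim\tau^{70}$.

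Fix a slot. Let $\x_\star(\X)$ be an item of largest score, and let $g_\star$ be the marginal link when all other slots play optimally. The true gap is
\[
\Delta(\X,\x)=g_\star(z(\x_\star))-g_\star(z(\x))\in[0,1].
\]
Let $\pi_m$ be the slot's rule in batch $m$. The symbol $\E_\X$ averages over a fresh $\X\sim\mathcal D$ and the randomness of a rule, with all data held fixed. We often omit the argument $\X$. For a rule $\pi$ that picks survivors on certified sets, define
\[
q_m=\P_\X(\X\notin\cC_m),\qquad\cR_m(\pi)=\E_\X[\one_{\cC_m}\Delta(\pi)],\qquad\widehat\cR_m(\pi)=\E_\X[\one_{\cC_m}\widehat\Delta_m(\pi)].
\]

\subsection{Regret Guarantee for \alg}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Batches and time.} The sequence $n_m$ is nondecreasing and at most $T$. It is multiplied by $\tau$ only $\O(1)$ times. Every other step replaces $a=\log_2(T/n_m)$ by at most $a/2+1$. Hence $n_m\ge T/8$ after $\O(\log\log T)$ steps, and $M=\O(\log\log T)$. In particular $M\le H$ for $T\ge T_0$. There are polynomially many cells, and every step is either linear algebra in polynomial dimension or a call to Lemma \ref{lem:cert}. This gives the running time.

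\emph{Induction.} Over all slots and batches, the exceptional events of Lemmas \ref{lem:mass} and \ref{lem:est} have total probability at most $1/T$. Let $m\ge2$, and suppose that none has occurred before batch $m$. We claim that every slot and every rule $\pi$ picking survivors satisfy
\begin{equation}\label{eq:ind}
\widehat\cR_m(\pi)\le3\cR_{m-1}(\pi)+b_m,\qquad\cR_{m-1}(\pi)\le4\widehat\cR_m(\pi)+2b_m .
\end{equation}
For $m=2$ this holds because $\cC_1=\emptyset$ and $\widehat\Delta_2=0$. Assume it for $m$.

The challenger is played with probability $\omega_m/2$, and $\omega_m\widehat\Delta_m\le b_m$. Hence $\widehat\cR_m(\pi_m)\le b_m/2$, and \eqref{eq:ind} gives $\cR_{m-1}(\pi_m)\le4b_m$. By \eqref{eq:sched} and Lemma \ref{lem:mass},
\begin{equation}\label{eq:slot}
n_m\,\E_\X\Delta(\pi_m)\le n_m(4b_m+q_{m-1})\le4C_0H^3\sqrt{\Lambda dT}+\tau^{68}.
\end{equation}
Lemma \ref{lem:mass} also shows that each slot's mean loss in score is at most $2q_m+6\kappa\eta\le3/\tau$. So Lemma \ref{lem:local} applies in batch $m$, and $g_m'/g_\star'\in[0.9,1.1]$.

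By \eqref{eq:slot}, Lemma \ref{lem:est} applies. Let $s$ and $e$ be as in that lemma, and write $b=b_{m+1}\le b_m$. Put $B(\pi)=\E_\X[\one_{\cC_m}|e(\pi)|]$. Since $1/\omega_m=1+\widehat\Delta_m/b_m$, the Cauchy--Schwarz inequality, \eqref{eq:ind} and $\cR_{m-1}\le\cR_m$ give
\[
B(\pi)^2\le\Big(1+\frac{\widehat\cR_m(\pi)}{b_m}\Big)\frac{b^2}{64}\le\frac{2b^2+3b\,\cR_m(\pi)}{64},
\qquad\text{so}\qquad B(\pi)\le\frac{b+\cR_m(\pi)}4 .
\]
Let $\Delta^\circ(\x)=s(\X)(z(\x_\star)-z(\x))$. Between the scores of survivors we have $s/g'_\star\in[1/2,2]$, so $\Delta/2\le\Delta^\circ\le2\Delta$ on survivors. On $\cC_m$, definition \eqref{eq:gap} yields
\begin{align*}
\widehat\Delta_{m+1}(\x)&=\Delta^\circ(\x)-\Delta^\circ(\hat\x_{m+1})+e(\hat\x_{m+1})-e(\x),\\
\Delta^\circ(\x)&\le\widehat\Delta_{m+1}(\x)+|e(\x_\star)|+|e(\x)| .
\end{align*}
Take expectations, using $\cR_m(\x_\star)=0$ and $\widehat\Delta_{m+1}=0$ on $\cC_{m+1}\setminus\cC_m$. We obtain
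\begin{align*}
\widehat\cR_{m+1}(\pi)&\le2\cR_m(\pi)-\tfrac12\cR_m(\hat\x_{m+1})+B(\hat\x_{m+1})+B(\pi)\le\tfrac94\cR_m(\pi)+\tfrac b2,\\
\tfrac12\cR_m(\pi)&\le\widehat\cR_{m+1}(\pi)+\tfrac14\cR_m(\pi)+\tfrac b2 .
\end{align*}
This proves \eqref{eq:ind} for $m+1$.

\emph{Summation.} The first batch costs at most $2n_1\le2\sqrt T$. By Lemma \ref{lem:local} and \eqref{eq:slot}, each later batch has conditional expected regret $\O(NH^3\sqrt{\Lambda dT})$ if no exceptional event precedes it. The exceptional events contribute at most $1$. Summing over the $M$ batches completes the proof.
\end{proof}

\subsection{Supporting Lemmas for Theorem \ref{thm:main}}

\begin{lemma}\label{lem:local}
Let the slots use independent rules with scores $Z^i$, and let $Z^i_\star$ be the best available scores. Suppose $\sum_i\E[Z^i_\star-Z^i]\le1/(10\kappa^2)$. Then the marginal link $g$ of each slot satisfies $g'/g'_\star\in[0.9,1.1]$, and
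\[
\E[F(\bm Z_\star)-F(\bm Z)]\le1.1\sum_{i}\E\big[g^i_\star(Z^i_\star)-g^i_\star(Z^i)\big].
\]
\end{lemma}

\begin{proof}
Consider the marginal link $g$ of slot $i$ when each other slot $j$ uses either $Z^j$ or $Z^j_\star$. The bound on the mixed derivatives gives
\[
|g'-g'_\star|\le\kappa\sum_j\E[Z^j_\star-Z^j]\le\frac1{10\kappa}\le\frac{g'_\star}{10}.
\]
Now replace $Z^i$ by $Z^i_\star$ for $i=1,\dots,N$ in turn. The pairs $(Z^i,Z^i_\star)$ are independent. So step $i$ raises the mean reward by $\E[g(Z^i_\star)-g(Z^i)]$ for a link $g$ of the kind just considered. Integrate $g'\le1.1g'_\star$ and sum over $i$.
\end{proof}

\begin{lemma}\label{lem:mass}
Except with probability $2T^{-4}$ per batch, every certificate satisfies \eqref{eq:cert}, $q_2\le1/\tau$, and $n_mq_m\le\tau^{67}$ for all $m$. In that case, for each certified $\X$ of cohort $j$, the item $\x_\star$ survives, the scores of survivors differ by at most $6\kappa\eta$, and
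\begin{equation}\label{eq:level}
|g_j(\zeta)-v(\X)\eta|\le3\eta\quad\text{for every $\zeta$ between the scores of two survivors.}
\end{equation}
\end{lemma}

\begin{proof}
Condition on the past and on which rounds of the first half of batch $m$ are uncertified. The pairs $(\x_t,r_t)$ in those rounds are i.i.d., with $\E[r\mid\x]=g_m(z(\x))$. Here $\x$ is a uniform item of a set drawn from $\mathcal D$ conditioned on $\X\notin\cC_m$. If a certificate is built, Lemma \ref{lem:cert} gives \eqref{eq:cert} and
\[
\P(\X\not\subseteq\cU_m\mid\X\notin\cC_m)\le K\,\P(\x\notin\cU_m)\le1/\tau .
\]
Thus $q_{m+1}\le q_m/\tau$. A certificate is always built after batch $1$, and $n_1q_1=\tau^{66}$.

If $n_mq_m\ge\tau^{66}$, a Chernoff bound shows that a certificate is built except with probability $T^{-4}$, and then $n_{m+1}q_{m+1}\le n_mq_m$. Otherwise $n_{m+1}q_{m+1}\le\tau n_mq_m\le\tau^{67}$.

By \eqref{eq:cert}, $\hat f_j(\x_\star)\ge\hat f_j(\x)-2\eta$ for all $\x\in\X$, so $\x_\star$ survives. Every survivor has $|\hat f_j(\x)-v(\X)\eta|\le2\eta$. Together with \eqref{eq:cert} and monotonicity, this gives \eqref{eq:level}. The bound on the scores follows from $g'_j\ge1/\kappa$.
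\end{proof}

\begin{lemma}\label{lem:slope}
Let $f,g$ be regular links on $\mathcal I$. Let $\mathcal V$ be the set of integers $v\in[0,1/\eta]$ such that $v\eta$ is within $3\eta$ of $f(\mathcal I)$. Then $\mathcal V$ splits into at most $37\Lambda$ intervals, called pieces, with the following property. Each piece has a polynomial $P$ of degree at most $H$ such that
\[
|P(v)-g'(z)|\lesssim\eta\quad\text{whenever $v$ is in the piece, $z\in\mathcal I$ and }|f(z)-v\eta|\le3\eta .
\]
In particular, $|P|\le2\kappa$ on the piece.
\end{lemma}

\begin{proof}
Split $\mathcal I$ into at most $37\Lambda$ intervals of length at most $1/(18\Lambda)$. Assign each $v\in\mathcal V$ to the first interval whose image under $f$ is nearest to $v\eta$. Since $f$ is increasing, this splits $\mathcal V$ into intervals. Fix one interval of $\mathcal I$, with midpoint $z_0$, and put $a=f'(z_0)$ and $\rho=a/(6\Lambda)$.

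By \eqref{eq:link}, the Taylor series of $f$ and $g$ at $z_0$ converge within distance $1/\Lambda$ of $z_0$, and they represent $f,g$ and their derivatives on that part of $\mathcal I$. On the complex disc $\mathbb D=\{|\zeta-z_0|\le1/(3\Lambda)\}$, summing a geometric series gives $|f'-a|\le a/2$ and $|g'|\le3\kappa/2$.

For complex $y$ with $|y-f(z_0)|<\rho$, the map $\zeta\mapsto\zeta-(f(\zeta)-y)/a$ is therefore a $\frac12$-contraction of $\mathbb D$ into itself. Its fixed point is the unique solution of $f(\zeta)=y$ in $\mathbb D$. It is holomorphic in $y$, being a uniform limit of iterates. So $\chi=g'\circ f^{-1}$ is holomorphic and bounded by $3\kappa/2$ on $\{|y-f(z_0)|<\rho\}$. By Cauchy's estimates, on the concentric disc of radius $\rho/2$ the function $\chi$ is $18\kappa^2\Lambda$-Lipschitz and is within $2\kappa2^{-H}\le2\kappa/T$ of its Taylor polynomial of degree $H$. Let $P(v)$ be the value of that polynomial at $v\eta$.

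The image of our interval lies within $\rho/4$ of $f(z_0)$, and $6\eta\le\rho/4$. For $v,z$ as in the statement, both $v\eta$ and $f(z)$ thus lie within $\rho/2$ of $f(z_0)$. Moreover $z\in\mathbb D$, since otherwise $f'\ge a/2$ would force $|f(z)-f(z_0)|\ge\rho$. Hence $g'(z)=\chi(f(z))$, and $|P(v)-g'(z)|\le2\kappa/T+54\kappa^2\Lambda\eta$.
\end{proof}

\begin{lemma}\label{lem:est}
Let $2\le m<M$. Except with probability $T^{-4}$, the following holds. If the earlier certificates satisfy \eqref{eq:cert} and \eqref{eq:slot} holds, then there is a function $s$ on $\cC_m$ with $|s(\X)-g'_m(\zeta)|\lesssim\eta$ for all $\zeta$ between the scores of survivors, such that the error
\[
e(\X,\x)=\hat\delta(\X,\x)-s(\X)\big(z(\x)-z(\hat\x_m)\big)
\]
satisfies $\E_\X\big[\one_{\cC_m}\max_{\x\in\mathcal A(\X)}\omega_m(\x)\,e(\x)^2\big]\le b_{m+1}^2/64$.
\end{lemma}

\begin{proof}
For each cohort $j$, apply Lemma \ref{lem:slope} with $f=g_j$ and $g=g_m$. Let $s(\X)=P(v(\X))$, where $P$ belongs to the piece containing $v(\X)$. The first claim follows from \eqref{eq:level}. Put $\delta(\X,\x)=s(\X)(z(\x)-z(\hat\x_m))$, so that $|\delta|\le12\kappa^2\eta\le1/\tau$.

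Call a cell \emph{good} if its block lies in one piece. On a good cell, $\delta=\bphi_c^\top\bm w_c$, where $\bm w_c$ is the tensor product of $\bm\theta$ with the coefficient vector of $P$. Its norm is at most $2\kappa\sqrt{2/\eta}\le T$. Each piece is a disjoint union of at most $2H$ dyadic blocks. Hence $\cC_m$ has a partition $\mathcal G$ into at most $M\cdot37\Lambda\cdot2H\le74\Lambda H^2$ good cells.

\emph{Bias.} For a duel in round $t$, let $\xi_t=g_m(z(\y))-g_m(z(\hat\x_m))-\delta(\X,\y)$, and let $\xi_t=0$ in other rounds. The mean value theorem gives $|\xi_t|\lesssim\eta|z(\y)-z(\hat\x_m)|$. The score difference is at most $6\kappa\eta$, and it is also at most $\kappa(\Delta(\y)+\Delta(\hat\x_m))$. Therefore
\[
\xi_t^2\lesssim\eta^3\big(\Delta(\y)+\Delta(\hat\x_m)\big).
\]
Each item of a duel is played with probability $1/2$. So by \eqref{eq:slot}, the sum over the first half satisfies
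\[
\E\sum_t\xi_t^2\lesssim\eta^3n_m\E_\X\Delta(\pi_m)\lesssim\tau^{-72}\tau^{70}.
\]
Each term is at most $1/\tau$. The scalar case of Lemma \ref{lem:conc} gives $\sum_t\xi_t^2\le1$ except with probability $T^{-10}$.

\emph{Noise.} Condition on the past, and on this slot's item sets, cells, challengers and duel indicators in the first half. The $Y_t$ are then independent and lie in $[-2,2]$. Let $\varepsilon_t$ be their centered versions. For a good cell and any fixed $\bphi$,
\[
\bphi^\top(\hat{\bm w}_c-\bm w_c)=\bphi^\top\bV_c^{-1}\Big(\sum_t\varepsilon_t\bphi_t+\sum_t\xi_t\bphi_t-T^{-2}\bm w_c\Big).
\]
We have $\sum_t(\bphi^\top\bV_c^{-1}\bphi_t)^2\le\|\bphi\|^2_{\bV_c^{-1}}$. By Hoeffding's inequality, the first term is at most $9\sqrt H\|\bphi\|_{\bV_c^{-1}}$ in absolute value, except with probability $T^{-10}$. By Cauchy--Schwarz, each of the other two is at most $\|\bphi\|_{\bV_c^{-1}}$.

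Call $\X$ \emph{covered} if, for each survivor $\x$, the intervals of all good cells containing $\X$ contain $\delta(\X,\x)$. A fixed $\X$ fails to be covered with probability at most $KHT^{-10}\le T^{-9}$. By Fubini's theorem and Markov's inequality, the sets that are not covered have $\mathcal D$-measure at most $T^{-4}$, except with probability $T^{-5}$.

\emph{Choice of height.} Let $\X$ be covered, and let $c\in\mathcal G$ contain it. All lower cells containing $\X$ are good, so the intersection is nonempty up to and including the height of $c$. Thus $\hat\delta$ and $\delta$ both lie in $[-1/\tau,1/\tau]$ and in the interval of $c$, which gives
\[
e(\X,\x)^2\le4\beta^2\min\big\{\tau^{-2},\|\bphi_c(\X,\x)\|^2_{\bV_c^{-1}}\big\}.
\]
On the other sets, $|e|\le2/\tau\le1$. By Lemma \ref{lem:design}, the expectation in the statement is at most
\[
4\beta^2\cdot74\Lambda H^2\cdot\frac{48HL}{n_m}+T^{-4}=\O\Big(\frac{\Lambda dH^6}{n_m}\Big).
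\]
This is at most $b_{m+1}^2/64$ when $C_0$ is large enough.
\end{proof}

\subsection{Constructing the Certificates}\label{app:cert}

\begin{lemma}\label{lem:cert}
Let $n=\tau^{65}$. Suppose we have $4n$ i.i.d.\ samples $(\x,r)$ with $\|\x\|\le1$, $z(\x)\in\mathcal I$, $r\in[0,1]$ and $\E[r\mid\x]=f(z(\x))$, for a regular link $f$. In polynomial time we can compute $\cU$ and $\hat f:\cU\to[0,1]$ such that, with probability at least $1-T^{-4}$,
\[
\P(\x\notin\cU)\le\frac1{K\tau}\qquad\text{and}\qquad|\hat f(\x)-f(z(\x))|\le\eta\ \text{ for all $\x\in\cU$ with $z(\x)\in\mathcal I$}.
\]
\end{lemma}

\begin{proof}
\emph{Initial predictor.} Extend $f$ by constants outside $\mathcal I$. Apply Lemma \ref{lem:iso} to $n$ samples, with link $f(\cdot/\kappa)$ and parameter $\kappa\bm\theta$. Among the first $n$ iterates, select the one with least squared loss on $n$ further samples. By Hoeffding's inequality, this selection adds $\O(\sqrt{H/n})$ to the mean squared error. The result has $L^2$ error $\lesssim n^{-1/6}$, and hence at most $\tau^{-10}$.

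\emph{Refinement.} Suppose that $(\cU,\hat f)$ satisfies $\E[\one_\cU(\hat f-f\circ z)^2]\le\nu^2$, where $\nu\in\{\tau^{-10},\tau^{-13}\}$. From $n$ fresh samples we construct $\cU'\subseteq\cU$ and $\hat f_{\rm new}$ with
\begin{equation}\label{eq:refine}
\P(\x\in\cU\setminus\cU')\le\frac1{2K\tau},\qquad|\hat f_{\rm new}-f\circ z|\lesssim\tau^{3/2}\nu^2+\sqrt{\frac\tau{n\nu}}\quad\text{on }\cU'.
\end{equation}
Apply this first with $\nu=\tau^{-10}$ and $\cU$ the unit ball. The pointwise error becomes at most $\tau^{-13}$. A second application, with $\nu=\tau^{-13}$, gives error $\lesssim\tau^{-24.5}$, which is at most $\eta$. It remains to prove \eqref{eq:refine}.

Discard the samples outside $\cU$. Put $\x\in\cU$ in bin $k(\x)=\lfloor\hat f(\x)/\nu\rfloor$. There are at most $2/\nu$ bins. Let $\bar\x_k$ be the sample mean in bin $k$, or zero if the bin is empty. Set $\vartheta=16(d+1)K\tau$ and
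\[
\bm S=\nu^2\bI+\frac1n\sum_t(\x_t-\bar\x_{k(\x_t)})(\x_t-\bar\x_{k(\x_t)})^\top .
\]
An item passes the \emph{first test} if $\|\x-\bar\x_{k(\x)}\|^2_{\bm S^{-1}}\le\vartheta$.

Write $\tilde\x=(1,\x)$. Using the $a_k$ samples of bin $k$ that pass the first test, form $\bm A_k=\bI+\sum_t\tilde\x_t\tilde\x_t^\top$ and $\hat{\bm u}_k=\bm A_k^{-1}\sum_tr_t\tilde\x_t$. An item of bin $k$ passes the \emph{second test} if $\|\tilde\x\|^2_{\bm A_k^{-1}}\le\vartheta/(a_k+n\nu)$. Let $\cU'$ consist of the items of $\cU$ that pass both tests. Let $\hat f_{\rm new}(\x)$ be $\tilde\x^\top\hat{\bm u}_{k(\x)}$, clipped to $[0,1]$.

\emph{Few items are rejected.} The quantities in the first test sum to at most $nd$ over the sample, so at most $nd/\vartheta$ samples fail it. Among the remaining samples of bin $k$, the quantities in the second test sum to at most $d+1$. So at most $\sum_k(d+1)(a_k+n\nu)/\vartheta\le3n(d+1)/\vartheta$ further samples fail. The rejected fraction of the sample is therefore at most $1/(4K\tau)$.

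Each test thresholds a quadratic polynomial in each bin. So $\cU\setminus\cU'$ belongs to a class that is fixed before the fresh samples are drawn and has VC dimension $\O(d^2/\nu)$. By the VC inequality, its probability exceeds its sample frequency by $\lesssim(n\nu)^{-1/2}\le\tau^{-26}$. This proves the first part of \eqref{eq:refine}.

\emph{Accepted items are predicted accurately.} Let $\zeta_k\in\mathcal I$ minimize $|f(\zeta)-k\nu|$. For $\x$ in bin $k$,
\[
|z(\x)-\zeta_k|\le\kappa|f(z(\x))-k\nu|\le\kappa\big(|f(z(\x))-\hat f(\x)|+\nu\big).
\]
Hence $\E[\one_\cU(z(\x)-\zeta_{k(\x)})^2]\le4\kappa^2\nu^2$. By Bernstein's inequality and $n\nu^2\ge1$, the sample average of this quantity is $\lesssim\nu^2$. Bin means minimize sums of squares, so $\bm\theta^\top\bm S\bm\theta\lesssim\nu^2$.

Every item passing the first test therefore has $|z(\x)-\bar\x_{k(\x)}^\top\bm\theta|^2\le\vartheta\,\bm\theta^\top\bm S\bm\theta\lesssim\tau\nu^2$. So the scores of such items in one bin lie in an interval of length $\lesssim\sqrt\tau\nu$. Since $|f''|\le\kappa$, a tangent of $f$ gives a vector $\bm u_k$ with $\|\bm u_k\|\lesssim1$ and $|f(z(\x))-\tilde\x^\top\bm u_k|\lesssim\tau\nu^2$ for all of them.

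The tests do not involve the fresh rewards. Condition on the $\x_t$, and apply Hoeffding's inequality to each coordinate of $\bm A_k^{-1/2}\sum_t(r_t-f(z(\x_t)))\tilde\x_t$. This vector has norm $\lesssim1$. Adding the regularization and approximation errors gives
\[
\|\hat{\bm u}_k-\bm u_k\|_{\bm A_k}\lesssim1+\sqrt{a_k}\,\tau\nu^2 .
\]
Multiplying by $\sqrt{\vartheta/(a_k+n\nu)}$ gives the second part of \eqref{eq:refine}. We used at most $T$ probabilistic bounds, and each can be taken at level $T^{-10}$.
\end{proof}

\subsection{Results on Designs}

\begin{lemma}\label{lem:design}
Let $2\le m<M$. With probability at least $1-T^{-5}$, every cell $c$ of batch $m$ satisfies
\[
\E_\X\Big[\one\{\X\in c\}\max_{\x\in\mathcal A(\X)}\omega_m(\x)\min\big\{\tau^{-2},\|\bphi_c(\X,\x)\|^2_{\bV_c^{-1}}\big\}\Big]\le\frac{48HL}{n_m}.
\]
\end{lemma}

\begin{proof}
Condition on everything up to the middle of batch $m-1$. This fixes the cells, weights and features. Fix $c$ and drop it from the notation. Let $n'=\lfloor n_{m-1}/L\rfloor$ and $\bm\Sigma=\sum_{l\in[L]}\E_\X\bm Z_{\bW_{l-1}}(\X)$. By construction,
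\[
\operatorname{tr}(\bW^{-1}\bm Z_{\bW})=u_{\bW}\le1/\tau,\qquad\bm Z_{\bW}\preceq\bar\bphi\bar\bphi^\top\preceq\bW/\tau .
\]

The dimension is at most $2dH$, and $\bW_L\preceq5T\bI$. Thus $\det\bW_L/\det\bW_0\le(5T^4)^{2dH}<2^L$, and some step $l$ of \eqref{eq:design} fails to double the determinant. Since $\det(\bI+\bm A)\ge1+\operatorname{tr}\bm A$ for $\bm A\succeq0$, the values of $u_{\bW_{l-1}}$ on group $l$ sum to less than $1$. Apply the scalar case of Lemma \ref{lem:conc} to every group, conditionally on the earlier groups. It gives $n'\E_\X u_{\bW_{l-1}}\le3$ for this $l$. As $\bW_L\succeq\bW_{l-1}$,
\begin{equation}\label{eq:u}
\E_\X u_{\bW_L}\le3/n'.
\end{equation}

Next, apply the matrix case to every group and add the results. This gives $\bW_L-\bW_0\preceq2n'\bm\Sigma+\O(LH/\tau)\bW_L$, and so $\bW_L\preceq2\bW_0+4n'\bm\Sigma$.

Now condition on everything before batch $m$. A duel stored in $c$ adds at least $\bar\bphi\bar\bphi^\top$ to $\bV$. Count this contribution as zero in all other rounds. The contributions are then i.i.d., at most $\bW_L/\tau$, and have mean $\bm\Sigma/(HL)$. Put $\alpha=n_m/(8HLn')$, and note that $1/(8H)\le\alpha\le\tau$. By Lemma \ref{lem:conc},
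\[
\bV\succeq T^{-2}\bI+\frac{n_m}{2HL}\bm\Sigma-\O\Big(\frac H\tau\Big)\bW_L\succeq T^{-2}\bI+\alpha(\bW_L-2\bW_0)-\frac\alpha2\bW_L\succeq\frac\alpha2\bW_L .
\]
Since $\alpha\le\tau$, it follows that $\min\{\tau^{-2},\|\bphi\|^2_{\bV^{-1}}\}\le(2/\alpha)\min\{\tau^{-1},\|\bphi\|^2_{\bW_L^{-1}}\}$. By \eqref{eq:u}, the expectation in the statement is at most $6/(\alpha n')=48HL/n_m$. A union bound over at most $T$ cells, with $2L+1$ events each, finishes the proof.
\end{proof}

\subsection{Other Relevant Lemmas}

\begin{lemma}[Theorem 2 of \cite{kkks}]\label{lem:iso}
Let $(\x,r)$ satisfy $\|\x\|\le1$, $r\in[0,1]$ and $\E[r\mid\x]=u(\x^\top\bm w)$, where $\|\bm w\|\le W$ and $u:\R\to[0,1]$ is unknown, nondecreasing and $1$-Lipschitz. Run the parameter-free algorithm L-Isotron on $n$ i.i.d.\ samples; each iteration takes polynomial time. With probability at least $1-p$, one of its first $\O\big((Wn/(d\log(Wn/p)))^{1/3}\big)$ iterates $\hat f$ satisfies
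\[
\E\big(\hat f(\x)-u(\x^\top\bm w)\big)^2=\O\big((dW^2\log(Wn/p)/n)^{1/3}\big).
\]
\end{lemma}

\begin{lemma}\label{lem:conc}
Let $\bm Z_1,\dots,\bm Z_n$ be i.i.d.\ matrices of dimension at most $T$, with $0\preceq\bm Z_t\preceq\bW/\tau$ for a fixed $\bW\succ0$. There is an absolute constant $C$ such that, with probability at least $1-T^{-10}$,
\[
\frac n2\,\E\bm Z_1-\frac{CH}\tau\bW\preceq\sum_t\bm Z_t\preceq2n\,\E\bm Z_1+\frac{CH}\tau\bW .
\]
\end{lemma}

\begin{proof}
Let $\bm A=n\E\bm Z_1+(CH/\tau)\bW$. The matrices $\bm A^{-1/2}(\bm Z_t-\E\bm Z_t)\bm A^{-1/2}$ have norm at most $1/(CH)$, and so does the sum of their second moments. By the matrix Bernstein inequality \cite{tropp}, their sum has norm above $1/2$ with probability at most $2T\exp(-3CH/28)$. Take $C$ large.
\end{proof}

\begin{lemma}\label{lem:glm}
Consider a GLM as in \cite{gms}, with link $\mu$, rewards in $[0,R]$, item norms at most $1/\sqrt N$, and parameter norm at most $S$. After rescaling, it satisfies Assumption \ref{ass:reg} with $\Lambda=\max\{1,10RS/\sqrt N\}$. Our $\kappa$ can be taken polynomial in $N,R,S$ and the non-linearity parameter of \cite{gms}.
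\end{lemma}

\begin{proof}
Rescale the items, the parameter and the rewards to have bound $1$, and let $\mathcal I^i=[-\|\bm\theta^i\|,\|\bm\theta^i\|]$. Then $F(\bm z)=\mu(SN^{-1/2}\sum_iz^i)/R$, and the argument of $\mu$ stays in $[-S,S]$ on the box. It suffices to show that $|\mu^{(k+1)}|\le k!(10R)^k\mu'$.

Let $Y$ be the centered reward at natural parameter $a$. Its variance is $\sigma^2=\mu'(a)\le R^2$. Let $\Phi(w)=\E e^{wY}$. For complex $|w|\le1/(2R)$, we have $|\Phi-1|\le|w|^2\sigma^2\le1/4$, $|\Phi'|\le2|w|\sigma^2\le\sigma$ and $|\Phi''|\le2\sigma^2$. So $\mu'(a+w)=\Phi''/\Phi-(\Phi'/\Phi)^2$ is holomorphic there, with modulus at most $5\sigma^2$. Cauchy's estimate gives $|\mu^{(k+1)}(a)|\le5\,k!\,(2R)^k\mu'(a)$.
\end{proof}

\section{Lower Bound for Independent Item Sets}\label{app:lower}

\begin{proof}[Proof of Lemma \ref{lem:lower}]
Let $\X^i_t=\{\bm e_j,-\bm e_j\}$ with $j$ uniform in $[d]$, and let the rewards be Bernoulli. Put $a=\frac18\sqrt{d/T}$, and draw each coordinate $\theta^i_j$ uniformly from $\{\pm2Na\}$. Then $\|\bm\theta^i\|\le1$, and all mean rewards lie in $[1/4,3/4]$.

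Flipping $\theta^i_j$ changes the mean reward by $2a$ when slot $i$ offers $\pm\bm e_j$, and has no effect otherwise. The Kullback--Leibler divergence between the two laws of the history is therefore at most $(T/d)\cdot\frac{16}3(2a)^2<1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The current item sets are independent of the history. So in every round, each slot picks the wrong sign with probability at least $1/4$, at a cost of $2a$. The regret averaged over the parameters is at least $NTa/2=N\sqrt{dT}/16$.
\end{proof}

\section{Analysis for Dependent Item Sets}\label{app:dep}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Suppose that such an algorithm exists. Choose an integer $C'>3C/\gamma$, let $\ell$ be given by Assumption \ref{ass:xor} for $C'$, and put $k=\ell+1$, which is even. Set $T=n^{C'}$ and $d=n+1$.

\emph{Two functions with the same sign.} For $\bm a\in\{\pm1\}^k$ with sum $w$, the product $\prod_la_l=(-1)^{(k-w)/2}$ is a function of $w$. Define
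\[
u(w)=k-1-w,\qquad\varphi(w)=k-1-w\prod_la_l .
\]
At $w=k$ both equal $-1$. At every other possible value of $w$, both lie in $[1,2k-1]$; for $w=-k$ this uses that $k$ is even. Hence $(2k\varphi-u)/\tanh u>0$ at all $k+1$ values. By interpolation, there is a polynomial $Q$ such that $u+e^Q\tanh u=2k\varphi$ at these values.

\emph{The aggregator.} Let $A=4k\sqrt d$ and
\[
G(v,w)=v+\lambda\tanh(v/\lambda)\,e^{Q(w)},\qquad F(z^1,z^2)=\tfrac12+\epsilon\,G\big(A(z^1+z^2),Az^2\big),
\]
on the box $|Az^1|\le3k$, $|Az^2|\le k$. Choose a rational $\lambda\in(0,1]$ with $\lambda|(e^Q)'|\le1/2$ on $[-k,k]$. Both partial derivatives of $F$ are then at least $\epsilon A/2$. Choose a rational $\epsilon>0$ so small that $F\in[0,1]$ and $\rho:=2k\lambda\epsilon\le1/(6k)$.

The constants $\lambda,\epsilon$ and the function $G$ depend only on $k$, and $G$ is real-analytic. By compactness and Cauchy's estimates, Assumption \ref{ass:reg} holds with $\kappa\le C_kd$ and $\Lambda\le C_k\sqrt d$, for a constant $C_k$. The aggregator does not depend on the secret.

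\emph{The item sets.} Let $\bm\theta^1=\bm\theta^2=(\bm s,1)/\sqrt d$. In each round, draw a uniform ordered tuple $(j_1,\dots,j_k)$ of distinct indices and fair signs $\varepsilon_1,\dots,\varepsilon_k$. With $\y=\sum_l\varepsilon_l\bm e_{j_l}\in\R^n$, offer
\[
\X^1=\{\x_{+1},\x_{-1}\},\quad\x_\sigma=\frac{\big(-(1+\sigma\lambda)\y,\ \sigma\lambda(k-1)\big)}{4k},\qquad\X^2=\Big\{\frac{(\y,0)}{4k}\Big\}.
\]
All items have norm at most $1$. The signs $a_l=\varepsilon_ls_{j_l}$ are independent and fair; let $w$ be their sum. If $\x_\sigma$ is played, then $Az^2=w$ and $Az^1=-w+\sigma\lambda u(w)$. The mean reward is therefore $\frac12+\sigma\rho\,\varphi(w)$.

Since $w\prod_la_l=\sum_l\prod_{l'\ne l}a_{l'}$ has mean zero, $\E\varphi=k-1$ and $\E|\varphi|=k-1+2^{1-k}$. So the optimal mean reward is $\frac12+\rho(k-1+2^{1-k})$.

\emph{The reduction.} Given an XOR sample $(J,Y)$, insert a uniform index from outside $J$ at a uniform position, and draw the $k$ signs. The resulting tuple is uniform and independent of the insertion position. Let $Y'$ be $Y$ times the signs attached to the $\ell$ original indices. Show the item sets to the algorithm. If it plays $\x_\sigma$, return a Bernoulli reward with mean
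\[
\tfrac12+\sigma\rho\,(k-1-2kY')\in[0,1].
\]

In the planted case, averaging over the insertion position gives $\E[Y'\mid\text{indices, signs}]=\frac1{2k}w\prod_la_l$. So the instance above is simulated exactly. The regret is at most $C(C_k^2d^{5/2})^CT^{1-\gamma}=o(T)$. By the Markov and Azuma inequalities, the average reward converges in probability to $\frac12+\rho(k-1+2^{1-k})$.

In the null case, $Y'$ is a fair sign independent of everything the algorithm has seen. Every reward then has conditional mean at most $\frac12+\rho(k-1)$. Comparing the average reward with $\frac12+\rho(k-1+2^{-k})$ distinguishes the two cases in polynomial time with advantage $1-o(1)$. This contradicts Assumption \ref{ass:xor}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:exp4}]
Take a $1/T$-net of the unit ball with at most $(3T)^d$ points. Each point defines an expert that picks the item maximizing the inner product with it. Every slot independently runs Exp4 \cite{exp4} with these experts on the common reward. With $K$ actions, $E$ experts and rewards in $[0,1]$, Exp4 has expected regret at most $\sqrt{2KT\ln E}$ against each fixed expert, even if the environment is adaptive \cite[Chapter 4]{bcb}.

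The expert nearest to $\bm\theta^i$ loses at most $2/T$ in score per round. Changing only slot $i$ to its best item would therefore raise the expected total reward by at most $\sqrt{2KdT\ln(3T)}+2\kappa$. That increase is at least $\kappa^{-1}\E\sum_t(z^i_{t,\star}-z^i_t)$. The claim follows from $R(T)\le\kappa\sum_i\E\sum_t(z^i_{t,\star}-z^i_t)$.
\end{proof}

\end{document}
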